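\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks[4]
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\head}[1]{\medskip\noindent{\bf #1}}
\newcommand{\qed}{\hfill$\Box$\medskip}

\begin{document}
\title{\bf Computational limits of recovery under the block $p$-restricted isometry property with $0<p<1$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}: For $0<p<1$, the block $p$-restricted isometry property (RIP) of order $O(k)$ guarantees that a nonconvex program recovers every block $k$-sparse signal. We show that the order needed for recovery in polynomial time is $k^{1+\Theta(1-p)}$. Under the randomized exponential time hypothesis, order $k^{1+(1-p)/7}$ is insufficient for every algorithm, even with an arbitrarily small isometry constant, a binary signal and no noise. Conversely, at order $O(k^{1+2(1-p)/(2-p)})$, a convex program attains the error bound of mixed $\ell_2/\ell_p$ minimization for every such matrix. Thus a linear order suffices when $1-p=O(1/\log k)$ and fails when $(1-p)\log k\to\infty$. For fixed $p$, a prior support estimate restores efficient recovery at linear order only when its error rate falls to $k^{-\Theta(1-p)}$.\\
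{\bf Keywords}: Compressive sensing; Restricted $p$-isometry; Computational complexity; Block sparse; Prior support information.

\section{Introduction}
Compressive sensing seeks a sparse or compressible vector $x\in\R^N$ from measurements $y=Ax+e\in\R^m$ with $\nm{e}_2\le\varepsilon$. The classical restricted isometry property (RIP) serves two purposes: it makes $x$ identifiable, and it lets a convex program find $x$ \cite{crt}. This paper asks whether its counterpart in nonconvex compressive sensing also serves the second purpose.

We work in the block model \cite{em}. Let $N=nd$, split $x$ into blocks $x[1],\dots,x[n]$ of length $d$, and put $\nm{x}_{2,p}^p=\sum_j\nm{x[j]}_2^p$. A vector is block $k$-sparse if at most $k$ of its blocks are nonzero, and $x_T$ retains only the blocks in $T$. Let $T_0$ index the $k$ largest blocks of $x$. As in \cite{fmsy,vl}, the decoder may know an estimate $\tilde T$ of $T_0$, with $|\tilde T|=\rho k$ and $|\tilde T\cap T_0|=\alpha\rho k$. For $0\le\omega\le1$, weighted mixed $\ell_2/\ell_p$ minimization is
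\begin{align}
\min_z\ \omega\nm{z_{\tilde T}}_{2,p}^p+\nm{z_{\tilde T^c}}_{2,p}^p\quad\text{subject to }\nm{y-Az}_2\le\varepsilon.\label{min}
\end{align}

The condition used to analyse (\ref{min}) is the $p$-RIP of Chartrand and Staneva \cite{cs}, in its block form \cite{wwx}. It compares $\nm{Av}_p$ with $\nm v_2$ on block $s$-sparse vectors, through constants $\delta_s$ recalled in Section 2. Put $\gamma=\omega+(1-\omega)(1+\rho-2\alpha\rho)^{1-p/2}$. Zhou and Yu \cite{zy} proved that if
\begin{align}
\delta_{ak}+\frac{a^{1-p/2}}{\gamma}\delta_{(a+1)k}<\frac{a^{1-p/2}}{\gamma}-1\label{zy}
\end{align}
for an integer $a>1$ with $a\ge(1-\alpha)\rho$, then every global minimizer $x^\sharp$ of (\ref{min}) is accurate. For $\omega=1$ their bound is
\begin{align}
\nm{x^\sharp-x}_2\le Ck^{1/2-1/p}\nm{x_{T_0^c}}_{2,p}+Cm^{1/p-1/2}\varepsilon.\label{bound}
\end{align}
When $p<1$, the program is nonconvex, and in practice it is handled by local methods such as iteratively reweighted least squares. Can any efficient method deliver what (\ref{zy}) promises?

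Earlier hardness results do not decide this. Minimizing the $\ell_p$ quasi-norm is NP-hard for general matrices \cite{gjy}, and certifying the RIP is hard \cite{bdms}, but here the isometry property is given. Lower bounds for sparse regression \cite{zwj,gvv,lmw} exploit poorly conditioned designs. Recent work proves hardness of bounded distance decoding for codes and lattices within the uniqueness radius \cite{kl}, and of approximating the distortion of a real subspace \cite{bh}. Neither concerns recovery from a near-isometry. In the other direction, we know of no earlier polynomial-time decoder that works for all matrices with the $p$-RIP of an order depending only on $k$.

We make three contributions. First, under the randomized exponential time hypothesis, the answer is negative for every $p<1$. It remains negative when the isometry constant is arbitrarily small at the much larger order $k^{1+(1-p)/7}$ (Theorem 1). Second, we give an unconditional polynomial-time decoder that achieves (\ref{bound}) at order $O(k^{1+2(1-p)/(2-p)})$, for every block length and every isometry constant below one (Theorem 2). Third, we extend both results to prior support information, and we locate the transition between the convex and nonconvex regimes at $1-p\asymp1/\log k$.

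Section 2 states the lower bound and reduces it to the construction of a random linear map. Sections 3 and 4 construct that map. Section 5 presents the convex decoder, and Section 6 concludes.

\section{Block $p$-RIP}

\begin{definition}[\cite{cs,wwx}]
The block $p$-restricted isometry constant $\delta_s$ of $A$ is the least $\delta\ge0$ such that
\[
(1-\delta)\nm v_2^p\le\nm{Av}_p^p\le(1+\delta)\nm v_2^p
\]
for every $v$ with at most $s$ nonzero blocks.
\end{definition}

The randomized exponential time hypothesis (ETH) asserts that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $t$ variables in time $O(2^{ct})$.

\begin{theorem}
Assume ETH. Fix a rational $0<p<1$ and numbers $\delta>0$ and $0<\vartheta<1$, and let $d=1$. No randomized polynomial-time algorithm solves the following problem with probability at least $2/3$. The input is an integer $k$, a rational matrix $A$ promised to satisfy
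\begin{align}
\delta_s\le\delta,\qquad s=\lfloor k^{1+(1-p)/7}\rfloor,\label{order}
\end{align}
and $y=Ax$ for a $k$-sparse $x\in\{0,1\}^n$. The output is a vector $\hat x$ with $\nm{\hat x-x}_2\le\vartheta\nm x_2$.
\end{theorem}

\head{Remark 1.} If $\gamma\le1$, then $\delta_{3k}\le1/6$ implies (\ref{zy}) with $a=2$. So for small $\delta$ the hard instances are ones on which (\ref{min}) returns $x$ exactly. Even so, no efficient algorithm improves on the estimate $\hat x=0$ by a constant factor.

\head{Remark 2.} The difficulty is that a reduction must compute $Ax$ without knowing $x$, while $A$ must preserve the norm of every sparse vector. We split this task in two. One random map annihilates $x$ and measures the component of a sparse vector orthogonal to $x$. A second has a known value at $x$ and measures the component along $x$. The second map has rare, very large entries, whose effect vanishes in $L_p$ because $p<1$.

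\medskip
Call a 3-CNF formula \emph{simple} if each variable occurs in at most three clauses and no clause repeats a variable. Asymptotic notation in Sections 2--4 refers to $t\to\infty$. The following proposition is proved in Sections 3 and 4.

\begin{prop}
Given a simple formula on $t$ variables, a randomized procedure produces integers $k,n$ and a sampler for pairs $(M,w)$, where $M$ is a rational matrix with $n$ columns and $w$ is a rational vector. The procedure and the sampler run in time $2^{o(t)}$. Here $k\to\infty$ is a power of $4$, $k\le2^{o(t)}$, $\log n\le k^{o(1)}$, and each column of $M$ has $\ell_1$ norm at most $k^2$.

If the formula has exactly one satisfying assignment, then with probability $1-o(1)$ there is $x\in\{0,1\}^n$ with $k$ ones such that:
\begin{enumerate}
\item[(i)] $Mx=w$ for every sample;
\item[(ii)] $\E\big|\nm{Mv}_2-1\big|^p=o(1)$ uniformly over $s$-sparse unit vectors $v$, with $s$ as in (\ref{order});
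\item[(iii)] the assignment can be computed in time $2^{o(t)}$ from any $\hat x$ with $\nm{\hat x-x}_2\le\vartheta\nm x_2$.
\end{enumerate}
\end{prop}

\head{Proof of Theorem 1.} We use two published facts. By \cite{cikp}, ETH implies the same hypothesis for 3-CNF formulas promised to have at most one satisfying assignment. By \cite{ipz}, for each $\epsilon>0$ a 3-CNF formula can be rewritten, in time $2^{\epsilon t}t^{O(1)}$, as a disjunction of at most $2^{\epsilon t}$ such formulas on the same variables, each with $O_\epsilon(t)$ clauses. Replacing the occurrences of each variable by copies joined in a cycle of implications makes a formula simple and preserves its number of solutions. To contradict ETH, it therefore suffices to find the solution of a uniquely satisfiable simple formula in time $2^{o(t)}$, with probability bounded below. On other inputs we stop at the time limit and check any output.

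Apply Proposition 1. Let $g$ be independent of $M$, with independent entries, each equal to $k^{-1/2}$ times a sum of $k$ independent random signs. For a sum of independent centred variables of total variance one, the Wasserstein distance to a standard normal $Z$ is at most the sum of the third absolute moments \cite{go}. Hence $\E|\langle g,u\rangle|^p=c_p+o(1)$ uniformly over unit vectors $u$, where $c_p=\E|Z|^p$. By (ii),
\[
\E|\langle g,Mv\rangle|^p=c_p+o(1)
\]
uniformly over $s$-sparse unit vectors. Also $|\langle g,Mv\rangle|\le k^{5/2}\nm v_1\le k^4\nm v_2$ for every $s$-sparse $v$.

Take $m=k^{10}$ independent samples $(g_i,M_i,w_i)$. On each support of size at most $s$, take a $k^{-5}$-net of the unit sphere. These nets have $\exp(k^{8/7+o(1)})$ points in total, at most. At each point, Hoeffding's inequality shows that $m^{-1}\sum_i|\langle g_i,M_iv\rangle|^p$ differs from its mean by more than $k^{-1/4}$ with probability at most $2\exp(-2k^{3/2})$. Moving to a nearest net point changes this average by at most $k^{-p}$. With probability $1-o(1)$, the average is thus $c_p+o(1)$ for all $s$-sparse unit vectors simultaneously.

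Choose a rational $\kappa=(1+o(1))(mc_p)^{-1/p}$. Let $A$ have rows $\kappa g_i^TM_i$, and put $y_i=\kappa\langle g_i,w_i\rangle$. Then $\delta_s=o(1)$, and $y=Ax$ by (i). The instance has size $2^{o(t)}$. A polynomial-time algorithm followed by (iii) would contradict ETH.\qed

\begin{cor}
Assume ETH. Fix $p$ and $\delta$ as above, fix any block length $d$, and put $b=(1-p)/21$. No randomized polynomial-time algorithm recovers every block $k$-sparse $x$ from $(A,Ax,\tilde T)$ under the promises
\[
\delta_{\lfloor k^{1+b}\rfloor}\le\delta,\qquad\rho=1,\qquad\alpha\ge1-k^{-b}.
\]
\end{cor}

\head{Proof.} Start from Proposition 1. Take $d$ copies of $x$, grouping the copies of each coordinate into a block. Append $K=\lceil k^{1+3b/2}\rceil$ blocks and call them $\tilde T$. Fill $K-k$ of these with ones and the rest with zeros. The new signal has $K$ nonzero blocks, $\rho=1$ and $1-\alpha=k/K$. For large $k$ we have $k/K\le K^{-b}$ and $K^{1+b}\le s$.

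Replace $M$ by the direct sum of $d$ copies of $M$ and the identity on $\tilde T$. Its value at the signal is known. By the triangle inequality, it satisfies (ii) on block $s$-sparse vectors, with the error multiplied by at most $d$. The proof of Theorem 1 now applies, with $K$ as the sparsity.\qed

\section{Labelled Planes}
The columns of $M$ will be indexed by polynomials on planes over a finite field. We use arithmetization \cite{bfl} and the near-transitivity of consistent planes discovered by Raz and Safra \cite{rs}. Subexponential alphabets and subsampling of questions are used in a related way for free games \cite{aim}.

Let $q$ be the least prime above $2^{\lceil\log_2t\rceil^2}$, and let $\F=\F_q$. Degree means total degree. All degrees below are less than $q$, so we identify polynomials with functions.

\begin{lemma}
From a uniquely satisfiable simple formula one can compute an integer $r=O(t^{1/6})$, an $\F$-vector space $V$ of dimension $O(t^{1/2})$, and two equations in $(z,z',P(z),P(z'))$ with the following properties. For each $P:\F^3\to V$ of degree at most $r$, the equations have degree at most $5r$ in $(z,z')$. Exactly one such map $P^*$ satisfies them for all $z,z'\in\F^3$, and the satisfying assignment can be read from $P^*$.
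\end{lemma}

\head{Proof.} The variable--clause incidence graph has $O(t)$ vertices and maximum degree at most three. Colour its vertices so that adjacent vertices have different colours and different edges have different pairs of colours. As in \cite{lm}, a greedy procedure needs $O(\sqrt t)$ colours. At each vertex, forbid the colours already used $\lceil\sqrt t\rceil$ times, the colours within distance two, and the colours already paired with the colour of a neighbour.

Identify the colours with elements of $I^3$, where $I\subset\F$ and $|I|=O(t^{1/6})$. An assignment defines a symmetric matrix $W$ indexed by $I^3$. The entry $W_{hh'}$ is the value of the variable on the edge coloured $\{h,h'\}$, or zero if there is no such edge. A symmetric matrix comes from a satisfying assignment exactly when each column $W_h$ satisfies a system $\Phi_h(W_h)=0$ of $O(\sqrt t)$ equations of degree at most three. These say that unused entries vanish, that the entries of each variable of colour $h$ are equal and Boolean, and that each clause of colour $h$ holds. Pad the systems to a common length.

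Let $\chi=(\chi_h)_{h\in I^3}$ be the product Lagrange polynomials of $I^3$. Let $\psi$ be a vector of distinct monomials in three variables, one for each equation of a system. We may take all their degrees to be at most $r=O(t^{1/6})$. Let $J$ be the space of polynomials of degree at most $4r$ that vanish on $I^3$. Put $V=\F^{I^3}\oplus J$ and write $P=(F,U)$. The equations are
\begin{align}
\langle\chi(z'),F(z)\rangle=\langle\chi(z),F(z')\rangle,\qquad
U(z)(z')=\sum_{h}\chi_h(z')\big\langle\psi(z),\Phi_h(F(z'))\big\rangle.\label{eqs}
\end{align}
Suppose they hold everywhere, and let $W$ have columns $F(h)$. The first equation with $z'\in I^3$ shows that $W$ is symmetric and $F=W\chi$. The second with $z'=h$ gives $\langle\psi(z),\Phi_h(W_h)\rangle=0$ for all $z$, so $\Phi_h(W_h)=0$. It also determines $U$. Conversely, the satisfying assignment gives a solution by these formulas.\qed

Fix a nonsquare $\nu\in\F$. Let $\cP$ consist of the $q^2$ planes
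\[
\{z\in\F^3:\ z_3=u_1z_1+u_2z_2+u_1^2-\nu u_2^2\},\qquad(u_1,u_2)\in\F^2.
\]
Any two meet in a line. No three share a line: their coefficient triples would be collinear, whereas $u_1^2-\nu u_2^2$ has degree exactly two along every line. Each point lies on at most $2q$ of the planes. A line contained in one plane is missed by at most $q$ others, since being parallel to it is a nontrivial linear condition on $(u_1,u_2)$.

\begin{definition}
A label on $\pi\in\cP$ is a map $a:\pi\to V$ of degree at most $r$ that satisfies (\ref{eqs}) for all $z,z'\in\pi$. It is true if $a=P^*|_\pi$, and false otherwise. Two labels are adjacent, written $a\sim b$, if they lie on different planes and agree on the common line.
\end{definition}

There are at most $n_0=q^2|V|^{(r+1)^2}$ labels, and $\log n_0=O(t^{5/6}\log q)$. They can all be listed in time $2^{o(t)}$ without knowing $P^*$.

\begin{lemma}\
\begin{enumerate}
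\item[(a)] Distinct labels on one plane agree on at most $r$ lines and at most $rq$ points. Non-adjacent labels on different planes agree on at most $r$ points.
\item[(b)] A clique of $r+1$ labels consists of restrictions of a unique $P$ of degree at most $r$, and every common neighbour of the clique is a restriction of $P$. In particular, a false label has at most $r$ true neighbours.
\item[(c)] The common neighbours of two distinct non-adjacent labels lie on at most $3rq$ planes.
\item[(d)] A map $P\ne P^*$ of degree at most $r$ restricts to a label on at most $12rq$ planes.
\end{enumerate}
\end{lemma}

\head{Proof.} A nonzero polynomial of degree $j$ in $i$ variables has at most $jq^{i-1}$ zeros and at most $j$ linear factors. This gives (a).

For (b), let the clique be $a_1,\dots,a_{r+1}$, on planes $\pi_i=\{l_i=0\}$. Suppose $P$ matches $a_1,\dots,a_{i-1}$. On $\pi_i$, the difference $a_i-P$ vanishes on $i-1$ distinct lines. It therefore equals $l_1\cdots l_{i-1}Q$ with $\deg Q\le r-i+1$. Extend $Q$ to $\F^3$ with the same degree and add this product to $P$. The result matches $a_1,\dots,a_i$. Uniqueness holds because a nonzero map of degree at most $r$ cannot vanish on $r+1$ planes. A common neighbour agrees with $P$ on $r+1$ distinct lines, hence on its whole plane.

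For (c), labels on the same plane are covered by (a). Otherwise their planes meet in a line. The plane of a common neighbour either misses this line or contains one of the at most $r$ points where the labels agree. There are at most $q+2rq$ such planes.

For (d), one of the equations (\ref{eqs}) holds for at most $5rq^5$ pairs $(z,z')$. A plane on which $P$ is a label contains $q^4-q^2$ such pairs with $z\ne z'$, and each pair lies on at most two planes.\qed

Let $k$ be the power of $4$ in $(q^{5/4}/4,q^{5/4}]$, and let $\cE$ be a uniformly random set of $k$ planes of $\cP$. Then $q\asymp k^{4/5}$, while $t$, $r$ and $\log n_0$ are $k^{o(1)}$. Put $\Delta=\lceil72rk/q\rceil=k^{1/5+o(1)}$.

\begin{lemma}
With probability $1-o(1)$, the following hold.
\begin{enumerate}
\item[(a)] Each set of planes described in Lemma 2(c) or 2(d) has at most $\Delta$ members in $\cE$.
\item[(b)] For every set of $j$ labels on one plane $\pi$, at most $C(j\log n_0+rj^2k/q^2)$ planes $\pi'\in\cE\setminus\{\pi\}$ are such that two of these labels agree on $\pi\cap\pi'$.
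\end{enumerate}
\end{lemma}

\head{Proof.} For fixed $\mathcal B\subset\cP$ and a positive integer $u\ge6k|\mathcal B|/q^2$,
\[
\Pr(|\mathcal B\cap\cE|\ge u)\le\binom ku(|\mathcal B|/q^2)^u\le2^{-u}.
\]
For (a), take $u=\Delta$ and a union bound over $n_0^2+|V|^{(r+1)^3}=\exp(k^{o(1)})$ sets. For (b), Lemma 2(a) gives $|\mathcal B|\le rj^2$. Take $u=\lceil6rj^2k/q^2+2j\log_2n_0\rceil$. The total failure probability is at most $\sum_{j\ge1}n_0^jn_0^{-2j}=o(1)$.\qed

From now on we fix such an $\cE$ and use only the labels on its planes. Their number is $n$, and $x\in\{0,1\}^n$ is the indicator of the $k$ true labels.

\begin{lemma}
Suppose $\nm v_2\le1$ and $v$ is supported on at most $s$ false labels, at most $L$ of them on each plane, where $L\ge1$. Then $\sum_{a\sim b}|v_av_b|\le Cr\sqrt{sL\Delta}$.
\end{lemma}

\head{Proof.} We may assume $v\ge0$. All labels in this proof belong to its support. Put
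\[
g_a=\sum_{b\sim a}v_b,\qquad h_a=\sum_{b,b'\sim a,\ b\not\sim b'}v_bv_{b'},
\]
where the second sum includes $b=b'$. We claim that $g_a^2\le(r+2)^2h_a+4\Delta$.

Suppose $g_a^2>(r+2)^2h_a$. Draw $r+2$ neighbours of $a$ independently, with probabilities $v_b/g_a$. By a union bound, they are pairwise adjacent with probability at least $1/2$. Fixing the first $r+1$ draws suitably, we obtain a clique whose common neighbours have total weight at least $g_a/2$. By Lemma 2(b), these neighbours are restrictions of one map $P$. They are false, so $P\ne P^*$, and by Lemma 3(a) there are at most $\Delta$ of them. Hence $g_a/2\le\sqrt\Delta$, which proves the claim.

By Lemma 3(a), two distinct non-adjacent labels have at most $L\Delta$ common neighbours in the support. Thus $\sum_ah_a\le s+L\Delta\nm v_1^2\le2sL\Delta$. It follows that $\sum_av_ag_a\le\nm g_2\le Cr\sqrt{sL\Delta}$.\qed

\section{From Labelled Planes to Block $p$-RIP}
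This section proves Proposition 1. We take $Mv=(Hv,Gv)$, where $H$ and $G$ are the two maps announced in Remark 2.

To define $H$, choose a uniformly random perfect matching $\pi\mapsto\bar\pi$ of $\cE$. Let $R_\pi v$ be the vector, indexed by maps $\phi:\pi\cap\bar\pi\to V$ of degree at most $r$, with entries
\[
(R_\pi v)_\phi=\sum_{a\text{ on }\pi,\ a|_{\pi\cap\bar\pi}=\phi}v_a.
\]
The vector $Hv$ lists $R_\pi v-R_{\bar\pi}v$ once for each matched pair. Clearly $Hx=0$.

To define $G$, let $\eta$ be the power of $2$ in $(k^{-1/7}/2,k^{-1/7}]$. For $u\in V$, let the variables $\xi(u)$ be independent, equal to $1/\eta$ with probability $\eta$ and to zero otherwise. Choose $z\in\F^3$ uniformly, and let $D$ be the number of planes of $\cE$ through $z$. Put
\[
G_1v=\frac q{\sqrt k}\sum_{\pi\ni z}\ \sum_{a\text{ on }\pi}\big(1-\xi(a(z))\big)v_a.
\]
On the event $\mathcal A=\{D\ge k/(2q)\}$, choose one of these $D$ planes uniformly, call it $\pi_0$, and put
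\[
G_2v=\frac{qD}{\sqrt k}\sum_{a\text{ on }\pi_0}\xi(a(z))v_a,\qquad G=G_1+G_2.
\]
Outside $\mathcal A$, put $G=G_2=0$.

All true labels through $z$ take the value $P^*(z)$ there, so the terms involving $\xi$ cancel in $Gx$. Thus $Mx=(0,\mathbf 1_{\mathcal A}\,qD/\sqrt k)$. This is the vector $w$. It is computable without $x$, which proves (i). Each column of $M$ has $\ell_1$ norm at most $1+q(k+1)/(\eta\sqrt k)\le k^2$.

For (iii), let $\kappa=(1-\vartheta)/2$. The set $\{a:\hat x_a\ge\kappa\}$ has at most $4k/\kappa^2$ elements and omits at most $k\vartheta^2/(1-\kappa)^2$ true labels. It therefore contains more than $r$ true labels. Interpolate every clique of size $r+1$ in this set by Lemma 2(b), and test the resulting assignments. One of the interpolants is $P^*$, and the time is $2^{o(t)}$.

It remains to prove (ii). Fix an $s$-sparse unit vector $v$, and recall that $s\le k^{8/7}$. Write $v_\pi$ for its part on the plane $\pi$. Put $L=k^{1/3}$. Call $\pi$ \emph{heavy} if $v_\pi$ has more than $L$ nonzero entries, and \emph{light} otherwise. There are at most $s/L$ heavy planes. Write
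\[
v=v'+v''+\sum_{\pi\text{ heavy}}v_\pi,
\]
where $v'$ and $v''$ are carried by the true and the false labels on light planes, respectively. Let $f_\pi$ be the entry of $v'$ at the true label on $\pi$, and put $\tau=k^{-1/2}\sum_\pi f_\pi\in[-1,1]$. Lemma 4 gives
\begin{align}
\sum_{a\sim b}|v''_av''_b|\le k^{88/105+o(1)}.\label{spec}
\end{align}
We prove that, uniformly in $v$,
\begin{align}
\E\big|\nm{Hv}_2^2-(1-\tau^2)\big|^{1/2}=o(1),\qquad\E|Gv-\tau|^p=o(1).\label{goal}
\end{align}
These imply (ii), because $\big|\nm{Mv}_2-1\big|\le\big|\nm{Hv}_2^2-(1-\tau^2)\big|^{1/2}+|Gv-\tau|$.

\subsection{The map $H$}
Say that two distinct labels on $\pi$ \emph{collide} if they agree on $\pi\cap\bar\pi$. Let $X$ be the sum of $|v_av_b|$ over ordered colliding pairs. Then
\begin{align}
\sum_\pi\big|\nm{R_\pi v}_2^2-\nm{v_\pi}_2^2\big|\le X.\label{coll}
\end{align}
Lemma 2(a) gives $\E X\le rs/(k-1)\le k^{1/7+o(1)}$. This bound is large, but a birthday argument shows that $\E\sqrt X$ is small. (Random puncturing serves a similar purpose in list recovery \cite{lp}.)

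Form a set $\mathcal R$ by including each label $a$ independently with probability $|v_a|$. Let $Y$ count the unordered colliding pairs in $\mathcal R$. Conditionally on the matching,
\[
\E Y=X/2,\qquad\E Y^2\le X/2+X^{3/2}+X^2/4.
\]
To justify the middle term, let $Q_{ab}=|v_av_b|^{1/2}$ for colliding pairs and $Q_{ab}=0$ otherwise. Two distinct colliding pairs that share a label span a triangle. Such pairs therefore contribute $\operatorname{tr}Q^3\le\nm Q_F^3=X^{3/2}$. By the second moment inequality, the conditional probability that $Y>0$ is at least $\min(1,X)/7$.

Now condition on $\mathcal R$ instead. Each $\bar\pi$ is uniform among $k-1$ planes, so Lemma 3(b) bounds the probability that $Y>0$ by $C(|\mathcal R|\log n_0/k+r|\mathcal R|^2/q^2)$. Since $\E|\mathcal R|\le\sqrt s$ and $\E|\mathcal R|^2\le2s$, we obtain $\E\min(1,X)\le k^{-3/7+o(1)}$. By Cauchy--Schwarz,
\begin{align}
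\E\sqrt X\le\big(\E\min(1,X)\big)^{1/2}(1+\E X)^{1/2}\le k^{-1/7+o(1)}.\label{root}
\end{align}

Next, expand
\[
\nm{Hv}_2^2=\sum_\pi\nm{R_\pi v}_2^2-\sum_\pi\langle R_\pi v,R_{\bar\pi}v\rangle.
\]
The first sum is within $X$ of $1$. We split the second into three parts.

a) Consider the terms in which $\pi$ or $\bar\pi$ is heavy. Put $Z=\sum_{\pi\text{ heavy}}\nm{v_{\bar\pi}}_2^2$, so that $\E Z\le s/(L(k-1))=o(1)$. By (\ref{coll}) and Cauchy--Schwarz, these terms total at most
\[
2\sqrt{(1+X)(Z+X)}\le2\sqrt{X+Z}+2(X+Z)
\]
in absolute value.

b) The remaining terms are products $v_av_b$ of adjacent labels on matched light planes. By Lemma 2(b), the support contains at most $rs$ adjacent pairs of one false and one true label. By Cauchy--Schwarz and (\ref{spec}), the products involving a false label have expected absolute sum at most $(2\sqrt{rs}+k^{88/105+o(1)})/(k-1)=o(1)$.

c) The products of two true labels sum to $\sum_\pi f_\pi f_{\bar\pi}=\tau^2+\sum_\pi u_\pi u_{\bar\pi}$, where $u_\pi=f_\pi-\tau/\sqrt k$. Here $\sum_\pi u_\pi=0$ and $\nm u_2\le1$. The sum of $u_{\pi_1}u_{\pi_2}u_{\pi_3}u_{\pi_4}$ over ordered quadruples of distinct planes is then $3\nm u_2^4-6\nm u_4^4$. Hence
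\[
\E\Big(\sum_\pi u_\pi u_{\bar\pi}\Big)^2\le\frac2{k-1}+\frac3{(k-1)(k-3)}.
\]
Together with (\ref{root}), these estimates prove the first half of (\ref{goal}).

\subsection{The map $G$}
The events $\{z\in\pi\}$ have probability $1/q$ and are pairwise independent. Chebyshev's inequality gives $\Pr(\mathcal A^c)\le4q/k=o(1)$. Since
\[
|Gv-\tau|^p\le\mathbf 1_{\mathcal A^c}+|G_2v|^p+|G_1v-\tau|^p,
\]
it suffices to bound the last two terms.

We have $\E\,\xi(u)^p=\eta^{1-p}$ and $\nm v_p^p\le s^{1-p/2}$. By subadditivity of $|\cdot|^p$,
\begin{align}
\E|G_2v|^p\le\nm v_p^p\,\frac{\eta^{1-p}}q\max_{D\ge k/(2q)}\frac1D\Big(\frac{qD}{\sqrt k}\Big)^p
\le2\eta^{1-p}\Big(\frac sk\Big)^{1-p/2}\le2k^{-p(1-p)/14}.\label{rare}
\end{align}

For the true part, $G_1v'=(1-\xi(P^*(z)))S$, where $S=qk^{-1/2}\sum_{\pi\ni z}f_\pi$ has mean $\tau$ and variance at most $q/k$. Therefore
\begin{align}
\E|G_1v'-\tau|^p\le(q/k)^{p/2}+2\eta^{1-p}.\label{true}
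\end{align}

For the other parts, we use that the variables $1-\xi(u)$ are independent and centred, with variance at most $1/\eta$. Consider the probability that two labels are both defined at $z$ and agree there. It is $1/q$ for equal labels and $1/q^2$ for adjacent labels. By Lemma 2(a), it is at most $r/q^2$ for distinct labels on one plane, and at most $r/q^3$ in the remaining case. Since $\eta k\asymp k^{90/105}$, (\ref{spec}) gives
\[
\E(G_1v'')^2\le\frac1{\eta k}\Big(q+\sum_{a\sim b}|v''_av''_b|+rL+\frac{rs}q\Big)\le k^{-2/105+o(1)}.
\]
For a heavy plane, the same computation gives $\E(G_1v_\pi)^2\le(q\nm{v_\pi}_2^2+r\nm{v_\pi}_1^2)/(\eta k)$. Moreover $G_1v_\pi=0$ unless $z\in\pi$, an event of probability $1/q$. By Cauchy--Schwarz,
\[
\sum_{\pi\text{ heavy}}\E|G_1v_\pi|\le\sum_{\pi\text{ heavy}}\frac{\nm{v_\pi}_2+\sqrt{r/q}\,\nm{v_\pi}_1}{\sqrt{\eta k}}
\le\frac{\sqrt{s/L}+\sqrt{rs/q}}{\sqrt{\eta k}}=O(k^{-1/42}).
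\]
This proves the second half of (\ref{goal}), and with it Proposition 1 and Theorem 1.\qed

\section{From Block $p$-RIP to Convex Recovery}
The hard matrices rely on rare large entries. We now show that, at a higher order, the large entries of any $p$-RIP matrix can be found and deleted. The integer $k_0$ below plays the role of the number of significant blocks missed by $\tilde T$.

\begin{theorem}
Let $0<p\le1$ and $0\le\delta<1$. There are positive constants $\Lambda,\beta,C$, depending only on $p$ and $\delta$, with the following property. Let $1\le k_0\le n$ and $\tilde T\subset\{1,\dots,n\}$, and suppose that $A$ satisfies
\begin{align}
\delta_s\le\delta,\qquad s=2|\tilde T|+\big\lceil\Lambda k_0^{(4-3p)/(2-p)}\big\rceil.\label{upper}
\end{align}
In polynomial time one can compute positive weights $\lambda_1,\dots,\lambda_m$ and a matrix $\hat A$, obtained by setting some entries of $A$ to zero, such that for every $x$ and every $y=Ax+e$ with $\nm e_2\le\varepsilon$, each solution $x^\sharp$ of the convex program
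\begin{align}
\min_z\ \sum_{i=1}^m\lambda_i^{p-1}\big|y_i-(\hat Az)_i\big|+\frac\beta{\sqrt{k_0}}\nm{z_{\tilde T^c}}_{2,1}\label{convex}
\end{align}
satisfies
\[
\nm{x^\sharp-x}_2\le Ck_0^{1/2-1/p}\sigma+Cm^{1/p-1/2}\varepsilon,\qquad\sigma=\min_{|S|\le k_0}\nm{x_{(\tilde T\cup S)^c}}_{2,p}.
\]
The constants can be chosen uniformly for $1/2\le p\le1$.
\end{theorem}

\head{Remark 3.} With $\tilde T=\emptyset$ and $k_0=k$, this is the bound (\ref{bound}) at order $O(k^{1+2(1-p)/(2-p)})$. The constants do not depend on the block length.

\head{Remark 4.} Let $x$ be block $k$-sparse and $\rho=1$. By Theorem 2, order $O(k)$ permits efficient recovery when $1-\alpha\le k^{-2(1-p)/(4-3p)}$. By Corollary 1, the promise $1-\alpha\le k^{-(1-p)/21}$ is not enough. In particular, no fixed accuracy $\alpha<1$ removes the computational barrier.

\head{Remark 5.} The weights are a greedy, sparse version of Maurey's change of density \cite{ma}. Step 3 below uses Maurey's empirical method in the manner of Lecu\'e and Mendelson \cite{lem}.

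\head{Proof.} The constants $c,C$ depend only on $p$ and $\delta$, and not on $\Lambda$. Write $A_i$ for the $i$-th row of $A$, viewed as a column vector.

\medskip
\emph{Step 1: the weights.} Given positive weights $\lambda$, a set $T$ of blocks and $\zeta>0$, define an \emph{update} as follows. Among positive semidefinite matrices $\Sigma$ supported on $T$ with trace $\zeta$, maximize the concave function $\sum_i(\lambda_i^2+A_i^T\Sigma A_i)^{p/2}$. Put $\tilde\lambda_i^2=\lambda_i^2+A_i^T\Sigma A_i$, and call $g=\sum_i(\tilde\lambda_i^p-\lambda_i^p)$ the gain. For a unit vector $v$ supported on $T$, first-order optimality in the direction $\zeta vv^T-\Sigma$, followed by concavity of $u\mapsto u^{p/2}$, gives
\begin{align}
\zeta\sum_i\tilde\lambda_i^{p-2}\langle A_i,v\rangle^2\le\sum_i\tilde\lambda_i^{p-2}(\tilde\lambda_i^2-\lambda_i^2)\le\frac2p\,g.\label{kkt}
\end{align}

Start with $\lambda_i=m^{-1/p}$. If $\tilde T\ne\emptyset$, apply the update with $T=\tilde T$ and $\zeta=1$. Then run $\lfloor s/2\rfloor$ rounds. In each round, compute the update with $\zeta=1/s$ for every single block, and apply the one with the largest gain.

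At every stage, $\lambda_i^2=m^{-2/p}+A_i^T\Sigma A_i$ for some $\Sigma$ of trace at most $2$, supported on at most $s$ blocks. Let $u$ be a centred Gaussian vector with covariance $\Sigma$. The upper $p$-RIP bound gives
\[
\sum_i\lambda_i^p\le1+c_p^{-1}\E\nm{Au}_p^p\le1+2c_p^{-1}(\operatorname{tr}\Sigma)^{p/2}\le C.
\]
So in some round the largest gain is at most $C/s$. Choose the round in which it is smallest. Let $\lambda$ be the weights before that round, and let $\lambda^{(j)}$ be the candidate update for block $j$ in that round.

Define a measure on the rows by $\mu(i)=\lambda_i^p$, and let $B$ have rows $A_i/\lambda_i$. Then $\mu$ has total mass at most $C$, and $\nm{Bv}_{L_p}=\nm{Av}_p$, where the spaces $L_p$ refer to $\mu$. Put $\theta_j(i)=(\lambda_i^{(j)}/\lambda_i)^p\ge1$. The bound on the gain and (\ref{kkt}) give
\begin{align}
\int_{\theta_j>2}\theta_j\,d\mu\le2\int(\theta_j-1)\,d\mu\le\frac Cs,\qquad\int\theta_j^{1-2/p}(Bv)^2\,d\mu\le C\nm v_2^2\label{dens}
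\end{align}
for $v$ supported on block $j$. The weights only increase, so the initial update also gives $\nm{Bv}_{L_2}\le C\nm v_2$ for $v$ supported on $\tilde T$.

\medskip
\emph{Step 2: the deleted entries.} Put $K=2k_0^{p/(2-p)}$ and split $B=B_0+B_1+B_2$ as follows. For $j\notin\tilde T$, the entries in row $i$ and block $j$ go to $B_0$ if $\theta_j(i)\le2$, to $B_1$ if $2<\theta_j(i)\le K$, and to $B_2$ otherwise. The blocks in $\tilde T$ go to $B_0$. Obtain $\hat A$ from $A$ by deleting the entries in the positions assigned to $B_2$.

Let $v$ be a unit vector supported on a block $j\notin\tilde T$. By (\ref{dens}), H\"older's inequality and (\ref{upper}),
\begin{align}
&\nm{B_0v}_{L_2}\le C,\qquad\mu(\theta_j>K)\le\frac C{sK}\le\frac C{\Lambda k_0^2},\label{b0}\\
&\nm{B_1v}_{L_1}\le C\Big(\int_{2<\theta_j\le K}\theta_j^{2/p-1}d\mu\Big)^{1/2}\le\frac{CK^{1/p-1}}{\sqrt s}\le\frac C{\sqrt{\Lambda k_0}},\label{b1}\\
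&\nm{B_2v}_{L_p}^p\le\nm{(B_1+B_2)v}_{L_p}^p\le C\Big(\int_{\theta_j>2}\theta_j\,d\mu\Big)^{1-p/2}\le Cs^{p/2-1}.\label{b2}
\end{align}

\medskip
\emph{Step 3: a lower bound for $B_0$.} We claim that, for some constant $c_0>0$ and all $h\in\R^N$,
\begin{align}
\nm{B_0h}_{L_1}\ge c_0\nm h_2-Cs^{-1/2}\nm{h_{\tilde T^c}}_{2,1}.\label{low}
\end{align}
Let $s_1=\lfloor cs\rfloor$ for a small constant $c\le1/2$. Taking $\Lambda$ large, we have $s_1\ge cs/2$. If $v$ has at most $s_1$ nonzero blocks outside $\tilde T$, the lower $p$-RIP bound and (\ref{b2}) give
\[
\nm{B_0v}_{L_p}^p\ge\big(1-\delta-C(s_1/s)^{1-p/2}\big)\nm v_2^p\ge\tfrac12(1-\delta)\nm v_2^p.
\]
Since $\mu$ has bounded mass, $\nm{B_0v}_{L_1}\ge c_0\nm v_2$ for these vectors.

For general $h$, put $R=\nm{h_{\tilde T^c}}_{2,1}$, which we may assume positive. Choose a block $j\notin\tilde T$ with probability $\nm{h[j]}_2/R$, and form $Rh_{\{j\}}/\nm{h[j]}_2$. Let $v$ be $h_{\tilde T}$ plus the average of $s_1$ independent such vectors. Then $\E v=h$, and (\ref{b0}) gives $\E\nm{B_0(v-h)}_{L_2}^2\le CR^2/s_1$. Hence
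\[
c_0\nm h_2\le c_0\E\nm v_2\le\E\nm{B_0v}_{L_1}\le\nm{B_0h}_{L_1}+CR/\sqrt{s_1},
\]
which proves (\ref{low}).

\medskip
\emph{Step 4: the residual at $x$.} Put $\epsilon_*=k_0^{1/2-1/p}\sigma+m^{1/p-1/2}\varepsilon$. Let $S$ index the $2k_0$ largest blocks of $x$ outside $\tilde T$, or all of them if there are fewer, and put $x'=x_{(\tilde T\cup S)^c}$. Then $\nm{x'}_{2,p}\le\sigma$, and each block of $x'$ has norm at most $k_0^{-1/p}\sigma$. So $\nm{x'}_{2,1}\le k_0^{1-1/p}\sigma\le\sqrt{k_0}\,\epsilon_*$.

With entrywise division, the scaled residual is
\[
w=(y-\hat Ax)/\lambda=B_2x_S+B_2x'+e/\lambda.
\]
By (\ref{b0}), the first term vanishes outside a set of measure $C/(\Lambda k_0)$. By (\ref{b2}), the second term $f=B_2x'$ satisfies $\nm f_{L_p}\le Cs^{1/2-1/p}\sigma$. The set where $|f|>(\Lambda k_0)^{1/p}\nm f_{L_p}$ has measure at most $1/(\Lambda k_0)$. Off this set, the $L_1$ norm of $f$ is at most
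\[
(\Lambda k_0)^{1/p-1}\nm f_{L_p}\le C\Lambda^{-1/2}k_0^{1/2-1/p}\sigma,
\]
by (\ref{upper}). Finally, $\lambda_i\ge m^{-1/p}$ gives $\nm{e/\lambda}_{L_1}\le m^{1/p-1/2}\varepsilon$. Thus there is a set $O$ of rows with
\begin{align}
\mu(O)\le C/(\Lambda k_0),\qquad\nm{w\mathbf 1_{O^c}}_{L_1}\le C\epsilon_*.\label{out}
\end{align}

\medskip
\emph{Step 5: the error.} Put $h=x^\sharp-x$ and $Q=\nm{h_{\tilde T^c}}_{2,1}/\sqrt{k_0}$. By optimality and the triangle inequality,
\begin{align*}
\nm{w-(B_0+B_1)h}_{L_1}-\nm w_{L_1}&\le\frac\beta{\sqrt{k_0}}\big(2\nm{h_S}_{2,1}-\nm{h_{\tilde T^c}}_{2,1}+2\nm{x'}_{2,1}\big)\\
&\le\beta(3\nm h_2-Q+2\epsilon_*).
\end{align*}
The left side is at least
\[
\nm{B_0h}_{L_1}-2\nm{(B_0h)\mathbf 1_O}_{L_1}-2\nm{w\mathbf 1_{O^c}}_{L_1}-\nm{B_1h}_{L_1}.
\]
Also $\nm{(B_0h)\mathbf 1_O}_{L_1}\le\mu(O)^{1/2}\nm{B_0h}_{L_2}\le C\mu(O)^{1/2}(\nm h_2+\sqrt{k_0}\,Q)$. Using (\ref{b1}), (\ref{low}) and (\ref{out}), we obtain
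\[
c_0\nm h_2-C\Lambda^{-1/2}(\nm h_2+Q)-C\epsilon_*\le\beta(3\nm h_2-Q+2\epsilon_*).
\]
Choose $\beta=c_0/6$, and then $\Lambda$ so large that $C\Lambda^{-1/2}\le\beta$. This gives $\nm h_2\le C\epsilon_*$.

\medskip
\emph{Step 6: running time.} Step 1 solves $O(ns)$ concave maximizations of polynomial size. It needs (\ref{kkt}) only up to an additive error $\zeta$, and the weights only to relative accuracy $O(1/s)$. Since $\lambda_i\ge m^{-1/p}$, the second derivatives of the objectives are bounded by numbers of polynomial bit length. The ellipsoid method therefore reaches this accuracy in polynomial time. Rounding the coefficients $\lambda_i^{p-1}$ and $k_0^{-1/2}$ in (\ref{convex}) to nearby rationals changes only the constants. For $d=1$, (\ref{convex}) is then a linear program. For $d>1$, it is a second-order cone program, and an objective gap $\epsilon$ adds only $C\epsilon$ to the error in Step 5.\qed

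\begin{cor}
Let $d=1$ and $0<\delta<1$. Let $p=p(k)\in[1/2,1]$ be rational and computable in time polynomial in $k$. Consider recovering a $k$-sparse $x$ from $(A,Ax)$ under the promise $\delta_{ak}\le\delta$.
\begin{enumerate}
\item[(a)] If $(1-p)\log k$ is bounded, then for some constant $a$ this can be done in polynomial time.
\item[(b)] If $(1-p)\log k\to\infty$, then under ETH it cannot be done in polynomial time for any constant $a$.
\end{enumerate}
\end{cor}

\head{Proof.} In case (a), $k^{(4-3p)/(2-p)}=O(k)$ and Theorem 2 applies. In case (b), the order in (\ref{order}) satisfies $s/k\to\infty$. The proof of Theorem 1 uses $p<1$ only to make (\ref{rare}) and (\ref{true}) tend to zero, and both still do. Its other estimates are uniform for $p\in[1/2,1]$.\qed

\section{Conclusion}
For $p<1$, the block $p$-RIP identifies a block $k$-sparse signal at order $O(k)$. Under ETH, it guarantees efficient recovery only from order $k^{1+\Theta(1-p)}$ on. At that order a convex program already matches the error bound of the nonconvex one. With a prior support estimate, the superlinear cost is governed by the number of missed blocks.

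Two questions remain open. We have placed the critical exponent between $1+(1-p)/7$ and $1+2(1-p)/(2-p)$, but we have not determined it exactly. Also, the lower bound is a worst-case statement about all matrices with the $p$-RIP. It does not decide whether $p<1$ offers an efficient advantage for a particular ensemble, such as Gaussian matrices.

\end{document}
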